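# On the cost of the covariate in the estimation of extreme conditional quantiles with analytic tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel estimator of a conditional quantile of order $\alpha$ is known to be strongly consistent when each window contains many exceedances. We consider all the levels $\alpha=n^{-\tau}$, $\tau>0$, and determine how much accuracy is lost because of the covariate. The log-quantile is assumed to be analytic in $\ln(1/\alpha)$ on a half-plane, with polynomial bounds. As a function of the covariate, it belongs to an arbitrary normed algebra lying between two Hölder spaces. For a known design giving polynomial mass to small balls, we obtain the optimal almost sure uniform rate, up to a factor $n^{o(1)}$, as an explicit transform of the rate of ordinary regression in the algebra. When the latter is a power of $n$, a phase transition occurs: beyond an explicit level, the optimal exponent is the same as without any covariate. On Hölder classes with a design density bounded above and below, this exponent is reached without knowing the density or the exact smoothness, and no extrapolation from the responses of a single deterministic window reaches it in general.

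## 1 Introduction

Let $\bar F(\cdot|x)$ be the survival function of a response $Y$ given a covariate $X=x$, and let $q(\alpha|x)$ be the value exceeded with conditional probability $\alpha$. The estimator $\hat q_n(\alpha_n|x)$ which inverts a kernel estimator of $\bar F(\cdot|x)$ is asymptotically normal when $\alpha_n\to0$ slowly enough [4, 5]. Girard and Louhichi [12] gave an almost sure bound on its relative error in probability, $|\bar F(\hat q_n(\alpha_n|x)|x)/\alpha_n-1|$, for light and heavy tails alike. Their conditions imply $nh_n^d\alpha_n/\ln n\to\infty$, where $h_n$ is the bandwidth. Quantiles located beyond the data are therefore excluded.

Such quantiles are usually reached in two steps: the sample is localized around $x$, and an extrapolation device such as Weissman's [20] is applied to the local sample. See [4, 5, 10, 11] and the survey [9]. The uniform convergence of the extrapolated estimators is set as a goal in [10], and uniform almost sure rates for the conditional extreme-value index are proved in [13]. Without covariate, de Valk [7] obtained strong consistency at the levels $n^{-\tau}$ for a large family of tails, in the weaker sense $\ln\bar F(\hat q_n)/\ln\alpha_n\to1$.

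Extrapolation has also been studied in numerical analysis. A bounded analytic function observed with accuracy $\varepsilon$ can be continued with an error which is a fractional power of $\varepsilon$ [6, 14], and the case of a rapidly decaying observation window is treated in [2] for entire functions. These works deal with one function of one variable and with deterministic errors. They are relevant to extremes because the log-quantile functions of many usual distributions are analytic in $\ln(1/\alpha)$, see Section 3.

Our subject is the interaction between extrapolation in $\alpha$ and smoothing in $x$. We assume analytic tails, an algebra of covariate effects, and a design that is not too sparse. We show that the best rate at the level $n^{-\tau}$ is then determined, up to $n^{o(1)}$, by the modulus of continuity of Donoho and Liu [8] for ordinary regression. For instance, for Hölder smoothness $\beta$ in dimension $d$ and a design density bounded above and below, Stone's exponent $\beta/(2\beta+d)$ [19] becomes
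$$\frac{\beta}{2\beta+d}-\tau\sin^2\frac{\pi\beta}{4\beta+2d}\qquad\text{as long as}\qquad \tau\le \frac{2}{\pi}\Big/\sin\frac{\pi\beta}{2\beta+d}.$$
For larger $\tau$, the exponent stays positive and depends neither on $\beta$ nor on $d$. This cannot be obtained by applying a one-sample method inside a deterministic window: for the uniform design, every such procedure loses a power of $n$. Our estimator extrapolates separately the differences between smoothers at successive resolutions, in the spirit of Smolyak's construction [18].

Section 2 presents the estimator and the matching upper and lower bounds. Section 3 applies them to particular smoothness classes and distributions. Section 4 contains the proofs, apart from some auxiliary results which are proved in the Appendix.

## 2 Main results

Let $(X_i,Y_i)_{i\ge1}$ be independent and distributed as $(X,Y)\in\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^d$ is compact. The law of $X$ is $\mu$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. Quantiles are to be estimated on a nonempty set $S\subset\mathcal X$, which may be a single point. We assume:

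$(\mathscr A_1)$ There are $c_0,D>0$ such that $\mu\{u:|u-x|\le r\}\ge c_0r^D$ for all $x\in S$ and $r\in(0,1]$.

The effect of the covariate is described by a normed space $(\mathbb B,\|\cdot\|)$ of real functions on $\mathcal X$. For some $C_0\ge1$, $\beta_0\in(0,1]$ and $k_0\in\mathbb N$:

$(\mathscr B_1)$ If $f,g\in\mathbb B$, then $fg\in\mathbb B$ and $\|fg\|\le C_0\|f\|\|g\|$.

$(\mathscr B_2)$ Each $f\in\mathbb B$ satisfies $|f(u)|\le C_0\|f\|$ and $|f(u)-f(u')|\le C_0\|f\||u-u'|^{\beta_0}$. If $f$ has continuous derivatives of orders $0,\dots,k_0$ on $\mathbb R^d$, all bounded by $1$, then its restriction to $\mathcal X$ is in $\mathbb B$ and has norm at most $C_0$.

The norm of a complex function is the sum of the norms of its real and imaginary parts. For $M\ge2$, let $\mathscr P(M)$ be the set of laws of $(X,Y)$ with first marginal $\mu$ such that:

$(\mathscr A_2)$ For each $u\in\mathcal X$, there is a function $\ell(\cdot,u)$, holomorphic on $\{\Re z>M\}$ and real on $(M,\infty)$, with $\bar F(e^{\ell(t,u)}|u)=e^{-t}$ for $t>M$. Moreover, for $\Re z>M$,
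$$\|\ell(z,\cdot)\|\le|z|^M,\qquad |\ell'(z,u)|\ge|z|^{-M}.$$

Primes denote derivatives in the first variable. Thus $\ell(t,u)=\ln q(e^{-t}|u)$. Note that the regularity in $u$ is required for complex $z$ too. No domain of attraction is assumed. As in [12], the error of a value $y$ proposed for $q(\alpha|x)$ is
$$\mathcal E(y;\alpha,x)=\left|\frac{\bar F(y|x)}{\alpha}-1\right|.$$

**The rate.** Introduce the modulus
$$\omega(\varepsilon)=\sup\{|f(x)|:\ x\in S,\ \|f\|\le1,\ \|f\|_2\le\varepsilon\}.$$
In Gaussian white noise with sample size $N$, $\omega(N^{-1/2})$ is the order of the minimax error for $f(x)$ over the unit ball of $\mathbb B$, at the worst point of $S$ [8]. For $\lambda\ge0$, $t>0$ and $b=2\lambda/\pi$, put
$$V_\lambda(t)=\begin{cases}\lambda-t,&t\le b,\\ b\arcsin(b/t)+\sqrt{t^2-b^2}-t,&t\ge b,\end{cases}\tag{1}$$
and define
$$r_n(\alpha)=\sup_{0\le\lambda\le\ln n}\ \omega\Big(\sqrt{e^\lambda/n}\Big)\exp\Big\{-\tfrac12V_\lambda\big(\ln(1/\alpha)\big)\Big\}.\tag{2}$$

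**The estimator.** Let $L=\ln n$, $m=\ln L$, $h=e^{-\sqrt L}$, $U_x=\{u\in\mathcal X:|u-x|\le h\}$ and $\mathcal T=n^{-1}\mathbb Z$. For $k=1,\dots,4$, consider the nested discs
$$\Delta_k=\{z:|z-Lm|<R_k\},\qquad R_k=Lm-kL/m .$$
Let $H_k$ be the Hardy space of the series $\sum_ic_i((z-Lm)/R_k)^i$ with real coefficients, normed by $(\sum c_i^2)^{1/2}$. The sample is split into two halves.

The estimator uses weight functions $\hat w_0,\dots,\hat w_J$, with $J\le L$, and deterministic numbers $v_0,\dots,v_J$. The weights depend on $x$, vanish outside $U_x$, and may be computed from the first half of the sample. They are subject to the following condition, for large $n$ and uniformly in $x\in S$ and $j$.

$(\mathscr W)$ There are constants $a,c>0$ with $aJ\ge L-1$, and deterministic functions $w_j$ vanishing outside $U_x$, such that, with $\rho_j=\omega(e^{-aj/2})$,
$$\Big|\int w_jf\,d\mu-f(x)\Big|\le n^{o(1)}\rho_j\|f\|\quad(f\in\mathbb B),\qquad\|w_j\|_2\le v_j\le n^{o(1)}\rho_je^{aj/2}.$$
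With probability at least $1-e^{-cL^2}$, $\|\hat w_j\|_2\le v_j$ and $\|\hat w_j-w_j\|_1\le v_j/\sqrt n$.

Fix an $e^{-L^{3/2}}$-net $S_n\subset S$ with $O(e^{dL^{3/2}})$ points. At $x\in S_n$, the estimator is built in three steps.

*Step 1: pilot curve.* Let $K\ge0$ be a bounded measurable kernel, null outside the unit ball and bounded away from zero near the origin. On the first half of the sample, compute
$$\bar F_n(y|x)=\frac{\sum_iK((x-X_i)/h)\mathbf 1_{Y_i>y}}{\sum_iK((x-X_i)/h)},\qquad\hat q_n(\alpha|x)=\inf\{y:\bar F_n(y|x)\le\alpha\}.$$
Let $p$ be the element of least norm in $H_1$ such that
$$|p(t)-\ln\hat q_n(e^{-t}|x)|\le e^{-L^{1/3}},\qquad t\in\mathcal T\cap[L/8,L/4].\tag{3}$$
Undefined logarithms are replaced by zero.

*Step 2: extrapolation of the error of the pilot.* Form $\lceil L^2\rceil$ blocks of equal size, as large as possible, from the second half. Let $\hat G_j(t)$ be the median of the block averages [15] of
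$$\hat w_j(X_i)\,e^t\,\mathbf 1\{Y_i>e^{p(t)}\}.$$
Set $\hat G_{-1}=0$ and $v_{-1}=0$. Let $\hat D_j$ be the element of least norm in $H_3$ such that
$$|\hat D_j(t)-\hat G_j(t)+\hat G_{j-1}(t)|\le L^2(v_j+v_{j-1})\sqrt{e^t/n},\qquad t\in\mathcal T\cap\Delta_4,\ t\le L+1,\tag{4}$$
and put $\hat G=\sum_{j=0}^J\hat D_j$.

*Step 3: correction of the level.* For $t=\ln(1/\alpha)$ with $[t-1,t+1]\subset\Delta_4$, let $\hat t$ be the smallest minimizer of $|e^{t-s}\hat G(s)-1|$ over $s\in\mathcal T\cap[t-1,t+1]$. Set
$$\tilde q_n(\alpha|x)=e^{p(\hat t)}.$$

At the other points of $S$, the value at a nearest point of $S_n$ is used. The problems (3) and (4) reduce to feasible, strictly convex, finite-dimensional quadratic programs, so their solutions are unique and measurable. Step 3 is a calibration in the sense of Beran [3].

**Theorem 1** *Assume $(\mathscr A_1)$, $(\mathscr B_1)$ and $(\mathscr B_2)$. There exist deterministic weights, depending on $\mathbb B$, $\mu$ and $S$, which satisfy $(\mathscr W)$.*

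*Take any weights satisfying $(\mathscr W)$, and let $M\ge2$, $0<\tau_1<\tau_2$ and $\varepsilon>0$. For $n$ large enough and under every law in $\mathscr P(M)$, outside an event of probability at most $n^{-2}$,*
$$\sup_{x\in S}\mathcal E(\tilde q_n(\alpha|x);\alpha,x)\le n^\varepsilon r_n(\alpha)\qquad\text{for all }\alpha\in[n^{-\tau_2},n^{-\tau_1}].$$
*In particular, this bound holds almost surely for all large $n$.*

The rate cannot be improved, even if the law is not allowed to change with $n$.

**Theorem 2** *Assume $(\mathscr B_2)$, and let $M\ge2+2\|1\|$ and $0<\alpha_n\le1/e$. There are points $x_n\in S$ such that, for any sequence of estimators $\check q_n$ of $q(\alpha_n|\cdot)$, the events*
$$E_n=\big\{\mathcal E(\check q_n(x_n);\alpha_n,x_n)\ge(\ln n)^{-7}r_n(\alpha_n)\big\}$$
*have the following properties.*

*(i) The supremum of $\mathbb P(E_n)$ over $\mathscr P(M)$ tends to $1$.*

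*(ii) Under some fixed law in $\mathscr P(M)$, almost surely, $E_{2^k}$ occurs for all large $k$.*

Formula (2) has a simple reading. Features of the covariate effect which are just detectable from $ne^{-\lambda}$ observations have size $\omega(\sqrt{e^\lambda/n})$. They remain visible down to the level $e^{-\lambda}$. Analytic continuation from that range reduces their contribution to the error by the factor $e^{-V_\lambda/2}$, and the worst resolution sets the rate. For a polynomial modulus, the supremum can be computed.

**Corollary 1** *Under the assumptions of Theorem 1, suppose that $\ln\omega(\varepsilon)/\ln\varepsilon\to\kappa$ as $\varepsilon\to0$. Then $\kappa\in(0,1]$ and, uniformly in $\tau>0$, $r_n(n^{-\tau})=n^{-\chi_\kappa(\tau)+o(1)}$, where*
$$\chi_\kappa(\tau)=\begin{cases}\dfrac\kappa2-\tau\sin^2\dfrac{\pi\kappa}4,&\tau\le\tau^*_\kappa,\\[2mm] \dfrac1\pi\arcsin\dfrac2{\pi\tau}-\dfrac\tau2+\dfrac12\sqrt{\tau^2-\dfrac4{\pi^2}},&\tau\ge\tau^*_\kappa,\end{cases}\qquad\tau^*_\kappa=\frac2{\pi\sin(\pi\kappa/2)}.$$
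*This exponent is positive. Even if the limit $\kappa$ does not exist, the error in Theorem 1 tends to zero almost surely at a polynomial rate.*

The problem without covariate corresponds to a one-point set $\mathcal X$, for which $\kappa=1$. Since $\chi_\kappa(\tau)=\chi_1(\tau)$ for $\tau\ge\tau_\kappa^*$, the covariate has no effect on the exponent beyond the level $n^{-\tau_\kappa^*}$. These are statements about exponents. The factor $n^{o(1)}$ in our upper bound is large at realistic sample sizes.

## 3 Examples

In this section, $\mathcal X=S=[0,1]^d$ and $\mu$ has a density bounded above and away from zero. Let $C^\beta$ be the Hölder space of order $\beta>0$, where $\beta=1$ stands for Lipschitz functions.

**Corollary 2** *For $\mathbb B=C^\beta$, Corollary 1 applies with $\kappa=2\beta/(2\beta+d)$. Given $k\in\mathbb N$, local polynomial weights of degree $k$ yield one estimator which satisfies the bound of Theorem 1 for every $\beta\le k+1$. It uses neither $\beta$, nor $M$, nor the density of $X$.*

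For Lipschitz parameters and $\tau<1$, the bound of [12] with the best bandwidth has exponent $\kappa(1-\tau)/2$. This is smaller than $\chi_\kappa(\tau)$, because $\sin^2(\pi\kappa/4)<\kappa/2$ for $0<\kappa<1$. In the Lipschitz case, $\tau^*_\kappa\approx0.735$ if $d=1$ and $\tau^*_\kappa\approx0.900$ if $d=2$. One or two covariates thus leave the exponent unchanged at all polynomial levels beyond the sample. At $\alpha=1/n$, its value is approximately $0.105$.

The usual two-step scheme does not attain these exponents. The next result covers every functional of $\bar F_n(\cdot|x_0)$ built with the uniform kernel and a deterministic bandwidth, whatever the extrapolation method.

**Proposition 1** *Let $\mu$ be uniform, $\mathbb B=C^\beta$, $\kappa=2\beta/(2\beta+d)$, $M\ge2+2\|1\|$ and $\tau>0$. Let $x_0$ be the centre of the cube. There is $\varepsilon>0$ such that, for any deterministic $h_n>0$ and any function $\check q_n$ of the variables $Y_i\mathbf 1\{|X_i-x_0|\le h_n\}$, $i\le n$,*
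$$\liminf_{n\to\infty}\ \sup_{\mathscr P(M)}\mathbb P\Big(\mathcal E(\check q_n;n^{-\tau},x_0)\ge n^{-\chi_\kappa(\tau)+\varepsilon}\Big)\ge\frac12 .$$

Structured effects of the covariate can be treated as well.

**Corollary 3** *Let $\beta$ be a positive integer. Let $\mathbb B$ be the space of functions with continuous derivatives $\partial_1^{i_1}\cdots\partial_d^{i_d}f$, $0\le i_1,\dots,i_d\le\beta$, normed by the largest of their suprema. Then Corollary 1 applies with $\kappa=2\beta/(2\beta+1)$ in every dimension. For known $\mu$, the exponent $\chi_\kappa$ is also optimal in the additive submodel $\ell(z,x)=\sum_i\ell_i(z,x_i)$.*

We turn to condition $(\mathscr A_2)$. The conditional Pareto and exponential distributions considered in [12] have $\ell(z,x)=z/\theta(x)$ and $\ell(z,x)=\ln z-\ln\theta(x)$. More generally:

**Proposition 2** *Suppose that the law of $Y$ given $X=x$ belongs to one of the Pareto, Burr, Fréchet, Student, Weibull, gamma, log-gamma, normal or lognormal families. Suppose that its parameters are $C^\beta$ functions of $x$ with values in a compact subset of the open parameter space. Then $(\mathscr A_2)$ holds with $\mathbb B=C^\beta$ for some $M$.*

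The estimator does not know the family, and the model is much larger than this list. For example, $\ell(z,x)=z(3+\theta(x)\sin\ln z)$ satisfies $(\mathscr A_2)$ when $\theta\in C^\beta$ and $0<\theta\le1/3$. The corresponding distributions are in no maximum domain of attraction.

## 4 Proofs

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line. They and the factors $n^{o(1)}$ are deterministic, and uniform in $x$, $j$, the level and the law in $\mathscr P(M)$. We fix a smooth function $\phi:\mathbb R^d\to[0,1]$ supported in the unit ball, with $\phi(0)=1$.

The function $\omega$ is nondecreasing, $\omega(\varepsilon)/\varepsilon$ is nonincreasing, and $c\varepsilon\le\omega(\varepsilon)\le C$ on $(0,1]$ since $1\in\mathbb B$. Differentiating (1) gives
$$\partial_tV_\lambda(t)=\sqrt{(1-b^2/t^2)_+}-1\in[-1,0],\qquad\partial_\lambda V_\lambda(t)=\frac2\pi\arcsin\Big(\frac bt\wedge1\Big)\in[0,1].\tag{5}$$
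As $V_0=0$, it follows that $(\lambda-t)_+\le V_\lambda(t)\le\lambda$, and that $V_\lambda(t)$ is strictly increasing in $\lambda$. Also,
$$r_n(\alpha)\ge\omega(n^{-1/2})\ge cn^{-1/2}.\tag{6}$$

### 4.1 Proof of Theorem 1

**Existence of the weights.** Take $a=1$, $J=\lfloor L\rfloor$ and $v_j=\rho_je^{j/2}$. By homogeneity, for $x\in S$ and $f\in\mathbb B$,
$$|f(x)|\le\rho_j\big(\|f\|+e^{j/2}\|f\|_2\big).$$
Equip $\mathbb B\times L^2(\mu)$ with the norm $\|f\|+e^{j/2}\|g\|_2$, and extend the functional $(f,f)\mapsto f(x)$ from the diagonal by the Hahn–Banach theorem. This provides $w\in L^2(\mu)$ with $\|w\|_2\le v_j$ and $|f(x)-\int wf\,d\mu|\le\rho_j\|f\|$ for all $f\in\mathbb B$.

The function $\phi_x=\phi((\cdot-x)/h)$ has norm at most $Ch^{-k_0}=n^{o(1)}$. Applying the last inequality to $\phi_xf$ and using $(\mathscr B_1)$, we see that $\hat w_j=w_j=\phi_xw$ satisfies $(\mathscr W)$.

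**The pilot curve.** Now take any weights satisfying $(\mathscr W)$, and fix $x\in S_n$. On $\Delta_1$ we have $\Re z>L/m$ and $|z|\le2Lm$. Hence, for $z\in\Delta_1$ and $u\in U_x$,
$$\|\ell(z,\cdot)\|\le L^C,\qquad|\ell'(z,u)|\ge L^{-C},\qquad|\ell(z,u)-\ell(z,x)|\le L^Ch^{\beta_0}.\tag{7}$$
By Cauchy's inequalities, $|\ell'|+|\ell''|\le L^C$ on $\Delta_2$. For $f$ holomorphic on $\Delta_k$ and real on the real axis, we also have
$$\|f\|_{H_k}\le\sup_{\Delta_k}|f|,\qquad\sup_{\overline\Delta_{k+1}}(|f|+|f'|)\le L\|f\|_{H_k}.\tag{8}$$
The first bound follows from Parseval's identity. The second follows from $|f(z)|\le\|f\|_{H_k}(1-|z-Lm|^2/R_k^2)^{-1/2}$ and Cauchy's inequality. Put $\eta=e^{-L^{1/4}}$. The next lemma is proved in the Appendix.

**Lemma 1** *With probability at least $1-e^{-L^2}$, $\ \sup_{\Delta_3}|p-\ell(\cdot,x)|\le\eta$.*

We condition on the first half of the sample, and suppose that this event and those of $(\mathscr W)$ occur. The object estimated in Step 2 is the ratio
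$$G(t,u)=e^t\bar F(e^{p(t)}|u).$$
It is a regression function, but it depends nonlinearly on $\ell$. The following proposition shows that it inherits both kinds of regularity of $\ell$.

**Proposition 3** *For $u\in U_x$, $G(\cdot,u)$ extends holomorphically to $\Delta_3$, with $|G-1|=o(1)$ uniformly. The holomorphic functions $G_j(z)=\int w_j(u)G(z,u)\,\mu(du)$ satisfy*
$$\sup_{z\in\Delta_3}|G_j(z)-G(z,x)|\le n^{o(1)}\rho_j.$$

**Proof of Proposition 3.** Fix $z\in\Delta_3$, and write $\ell(z+\sigma,u)-p(z)=\Lambda(\sigma)-\Psi(\sigma,u)$, where
$$\Lambda(\sigma)=\ell(z+\sigma,x)-\ell(z,x),\qquad\Psi(\sigma,u)=p(z)-\ell(z,x)+\ell(z+\sigma,x)-\ell(z+\sigma,u).$$
By the bounds on $\ell'$ and $\ell''$, there is a radius $r=L^{-C}$, independent of $z$, such that
$$|\Lambda(\sigma)-\sigma\ell'(z,x)|\le\tfrac12|\sigma\ell'(z,x)|\qquad\text{for }|\sigma|\le r.$$
Thus the only zero of $\Lambda$ in this disc is a simple zero at the origin, and $|\Lambda|\ge L^{-C}$ on the circle $|\sigma|=r$. On that circle, (7) and Lemma 1 give
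$$\sup_{u\in U_x}|\Psi(\sigma,u)/\Lambda(\sigma)|\le L^C\eta,\qquad\|\Psi(\sigma,\cdot)/\Lambda(\sigma)\|\le L^C.\tag{9}$$
By Rouché's theorem, for $u\in U_x$ the equation $\ell(z+\sigma,u)=p(z)$ has exactly one root $\sigma_u$ with $|\sigma_u|<r$. If $z$ is real, this root is real by uniqueness, and $(\mathscr A_2)$ gives $G(z,u)=e^{-\sigma_u}$. We take this formula as the definition of $G$ for complex $z$. Then $|G-1|\le2r$.

The residue theorem and an integration by parts yield Lagrange's expansion
$$G(z,u)=1+\frac1{2\pi i}\oint_{|\sigma|=r}e^{-\sigma}\,d\ln\Big(1-\frac\Psi\Lambda\Big)=1-\sum_{k\ge1}\frac1{2\pi ik}\oint_{|\sigma|=r}e^{-\sigma}\Big(\frac{\Psi(\sigma,u)}{\Lambda(\sigma)}\Big)^kd\sigma .$$
The series converges uniformly, so $G$ is holomorphic in $z$ and continuous in $u$.

Let $\Pi_jf=\int w_jf\,d\mu-f(x)$. We apply $\Pi_j$ term by term, under the integral sign. For the constant term and for $k\le L^{4/5}$, we use the bound $|\Pi_jf|\le n^{o(1)}\rho_j\|f\|$. By $(\mathscr B_1)$ and (9), $\|(\Psi/\Lambda)^k\|\le L^{Ck}$, so these terms contribute at most
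$$n^{o(1)}\rho_j\exp(CL^{4/5}\ln L)=n^{o(1)}\rho_j.$$
For the other terms, we use $|\Pi_jf|\le(1+v_j)\sup_{U_x}|f|$ and $v_j\le n^C$. They contribute at most
$$n^C\sum_{k>L^{4/5}}(L^C\eta)^k\le n^C\exp(-L^{21/20}/2).$$
This is smaller than $\rho_j$, since $\rho_j\ge cn^{-a/2}$. ■

**Estimation at each resolution.** Let $t\in\mathcal T\cap\Delta_4$ with $t\le L+1$. The variable $\hat w_j(X)e^t\mathbf 1\{Y>e^{p(t)}\}$ has mean $\int\hat w_jG(t,\cdot)\,d\mu$, which is within $2v_j/\sqrt n$ of $G_j(t)$. Its second moment is at most $2e^tv_j^2$.

Each block has at least $n/(3L^2)$ observations. By Chebyshev's inequality, a block average is within $5Lv_j\sqrt{e^t/n}$ of the mean with probability at least $3/4$. Hoeffding's inequality, applied to the number of such blocks, shows that
$$|\hat G_j(t)-G_j(t)|\le L^2v_j\sqrt{e^t/n}\tag{10}$$
with probability at least $1-e^{-L^2/8}$. There are at most $\exp(CL^{3/2})$ triples $(x,j,t)$. Hence, outside an event of probability at most $n^{-2}$, the events of Lemma 1, of $(\mathscr W)$ and of (10) occur for all of them. The rest of the proof is deterministic.

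**Continuation at each resolution.** Let $G_{-1}=0$ and $D_j=G_j-G_{j-1}$. Since $\rho_{j-1}\le e^{a/2}\rho_j$ and $\rho_0\ge c$, Proposition 3 gives $\sup_{\Delta_3}|D_j|\le n^{o(1)}\rho_j$. By (10), $D_j$ satisfies the constraints (4), so that $\|\hat D_j\|_{H_3}\le\|D_j\|_{H_3}$. By (8), the difference $f_j=\hat D_j-D_j$ satisfies
$$|f_j|+|f_j'|\le n^{o(1)}\rho_j\quad\text{on }\overline\Delta_4.\tag{11}$$
Suppose that $\lambda_j=L-aj\ge0$. At the grid points, $|f_j|$ is at most twice the right-hand side of (4). Between them, we use (11) and $1/n\le e^{-\lambda_j/2}$. This gives
$$|f_j(t)|\le n^{o(1)}\rho_je^{(t-\lambda_j)/2}\qquad\text{for all real }t\in\Delta_4,\ t\le L .$$
The following lemma is proved in the Appendix.

**Lemma 2** *Let $0\le\lambda\le L$, and let $f$ be holomorphic near $\overline\Delta_4$. Suppose that $|f|\le A$ on $\overline\Delta_4$, and that $|f(t)|\le Ae^{(t-\lambda)/2}$ for real $t\in\Delta_4$ with $t\le\lambda$. Then, for all real $t\in\Delta_4$,*
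$$|f(t)|\le A\exp\{-V_\lambda(t)/2+3L/m\}.$$

Since $\rho_j=\omega(\sqrt{e^{\lambda_j}/n})$, we obtain $|f_j(t)|\le n^{o(1)}r_n(e^{-t})$. If $\lambda_j<0$, the same bound follows from (11) and (6), because then $\rho_j\le\omega(n^{-1/2})$. Finally, $\rho_J\le C\omega(n^{-1/2})$. Summing over $j$ and using Proposition 3 once more,
$$|\hat G(t)-G(t,x)|\le n^{o(1)}r_n(e^{-t})\qquad\text{for all real }t\in\Delta_4.\tag{12}$$

**Conclusion.** Let $t=\ln(1/\alpha)\in[\tau_1L,\tau_2L]$. Then $[t-3,t+3]\subset\Delta_4$. By (5), $r_n(e^{-s})\le e^{1/2}r_n(\alpha)$ for $|s-t|\le1$. Consider
$$\varphi(s)=e^{t-s}G(s,x)=\bar F(e^{p(s)}|x)/\alpha .$$
Since $|G-1|=o(1)$ on $\Delta_3$, this function has a bounded derivative on $[t-1,t+1]$ and takes the value $1$ in $[t-1/2,t+1/2]$. Thus $|\varphi-1|\le C/n$ at some grid point. The definition of $\hat t$, (12) and (6) give
$$\mathcal E(\tilde q_n(\alpha|x);\alpha,x)=|\varphi(\hat t)-1|\le\frac Cn+2e\sup_{|s-t|\le1}|\hat G(s)-G(s,x)|\le n^{o(1)}r_n(\alpha).$$

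Now let $x'\in S$ have $x$ as its nearest net point. We have $\ln\tilde q_n(\alpha|x)=\ell(s,x)$ for some $s$ with $|s-t|\le2$, and $|\ell(s,x)-\ell(s,x')|\le n^{-2}$ by $(\mathscr B_2)$. As $\ell'\ge L^{-C}$, it follows that $\ln\tilde q_n(\alpha|x)=\ell(s',x')$ with $|s'-s|\le1/n$. The errors at $x$ and $x'$ therefore differ by at most $C/n$. This proves the bound, and the almost sure statement follows from the Borel–Cantelli lemma. ■

### 4.2 Proof of Theorem 2

We perturb a Pareto law by products of a function of the covariate and a function of the level. The latter is provided by the next lemma, proved in the Appendix.

**Lemma 3** *For each $\lambda\ge0$, there is a function $B_\lambda$, holomorphic and bounded by $1$ on $\{\Re z>0\}$, such that*
$$0\le B_\lambda(t)\le C(1+\lambda)^2e^{(t-\lambda)/2}\quad(t>0),\qquad B_\lambda(t)\ge e^{-V_\lambda(t)/2}\quad(t\ge2\lambda/\pi,\ t>0).$$

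Put $P_\lambda(z)=\int_0^zB_\lambda(1+w)\,dw$. On $\{\Re z\ge0\}$, we have $|P_\lambda(z)|\le|z|$, $|P'_\lambda|\le1$ and $|P_\lambda''|\le1$. For $\lambda\le L$, $s\ge0$ and $t\ge1\vee(2\lambda/\pi)$,
$$P_\lambda(s)+P_\lambda'(s)\le\min\{1+s,\ CL^2e^{(s-\lambda)/2}\},\qquad P_\lambda(t)\ge\int_t^{t+1}B_\lambda\ge e^{-V_\lambda(t)/2}.\tag{13}$$

**Lemma 4** *Let $t\ge1$, $0\le\lambda\le L\wedge(\pi t/2)$, $x\in\mathcal X$, and let $U\subset\mathcal X$ be a Borel set. Let $f\in\mathbb B$ satisfy $\|f\|\le1$, $f(x)\ne0$ and $\int_Uf^2d\mu\le e^{\lambda-L}$. For $\xi\in[0,1]$, let*
$$\ell_\xi(s,u)=\ell_0(s,u)+\xi L^{-4}f(u)P_\lambda(s).$$
*Suppose that $\ell_\xi$ is smooth in $s\ge0$, with $\ell_\xi(0,u)=0$, $1/2\le\ell_\xi'\le3/2$ and $|\ell''_\xi|\le1$. Under $\mathbb P_\xi$, let $Y=\exp\ell_\xi(E,X)$, where $E$ is standard exponential and independent of $X$. Then any function $\check q$ of $(X_i,Y_i\mathbf 1_U(X_i))_{i\le n}$ satisfies*
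$$\int_0^1\mathbb P_\xi\Big(\mathcal E(\check q;e^{-t},x)\le L^{-6}|f(x)|e^{-V_\lambda(t)/2}\Big)\,d\xi\le CL^{-3/2}.$$

**Proof of Lemma 4.** Given $X=u$, the density of $\ln Y$ at the point $\ell_\xi(s,u)$ is $e^{-s}/\ell'_\xi(s,u)$. Its support does not depend on $\xi$, and its score is
$$L^{-4}f(u)\left\{\frac{P_\lambda(s)}{\ell_\xi'}\Big(1+\frac{\ell_\xi''}{\ell'_\xi}\Big)-\frac{P'_\lambda(s)}{\ell'_\xi}\right\}.$$
We integrate its square against $e^{-s}ds$, using (13) and splitting the integral at $s=\lambda$. The Fisher information of $(X,Y\mathbf 1_U(X))$ is thus at most
$$CL^{-8}L^5e^{-\lambda}\int_Uf^2d\mu\le\frac C{nL^3}.$$
By Minkowski's inequality, the Hellinger distance between the laws of this pair under $\mathbb P_\xi$ and $\mathbb P_0$ is at most $C(nL^3)^{-1/2}$. The laws of $\check q$ are therefore within $CL^{-3/2}$ in total variation.

Since $\ell'_\xi\le3/2$, we have, for $\delta<1/2$,
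$$\mathcal E(\check q;e^{-t},x)\le\delta\quad\Longrightarrow\quad|\ln\check q-\ell_\xi(t,x)|\le3\delta.\tag{14}$$
Take $\delta=L^{-6}|f(x)|e^{-V_\lambda(t)/2}$. By (13), the affine map $\xi\mapsto\ell_\xi(t,x)$ has a slope of modulus at least $L^2\delta$. For each value of $\check q$, the right-hand side of (14) thus holds on a set of $\xi$ of measure at most $6L^{-2}$. It remains to replace $\mathbb P_\xi$ by $\mathbb P_0$ and to apply Fubini's theorem. ■

We return to Theorem 2. Let $t_n=\ln(1/\alpha_n)$. For $\lambda\ge\pi t_n/2$, the expression maximized in (2) is a constant multiple of $\omega(\varepsilon)/\varepsilon$ with $\varepsilon=\sqrt{e^\lambda/n}$, and is nonincreasing in $\lambda$. We may therefore choose $\lambda_n\le L\wedge(\pi t_n/2)$, $x_n\in S$ and $f_n\in\mathbb B$ such that
$$\|f_n\|\le1,\qquad\|f_n\|_2^2\le e^{\lambda_n}/n,\qquad|f_n(x_n)|e^{-V_{\lambda_n}(t_n)/2}\ge r_n(\alpha_n)/2.$$
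Let $\mathcal N$ be a set of large integers with $C_0\sum_{n\in\mathcal N}(\ln n)^{-4}\le1/2$. For $\xi\in[0,1]^{\mathcal N}$, define
$$\ell_\xi(z,u)=z+\sum_{n\in\mathcal N}\xi_n(\ln n)^{-4}f_n(u)P_{\lambda_n}(z).$$
On $\{\Re z\ge0\}$, we have $|\ell'_\xi-1|\le1/2$, $|\ell''_\xi|\le1/2$ and $\|\ell_\xi(z,\cdot)\|\le M|z|$. The law of $(X,\exp\ell_\xi(E,X))$ thus belongs to $\mathscr P(M)$.

Let the $\xi_n$ be independent and uniform on $[0,1]$. For $n\in\mathcal N$, apply Lemma 4 with $U=\mathcal X$, conditionally on the coordinates other than $\xi_n$. Under the joint law of $\xi$ and the observations, $E_n$ fails with probability at most $C(\ln n)^{-3/2}$.

Taking $\mathcal N=\{n\}$ proves (i). For $\mathcal N=\{2^k:k\ge k_1\}$ with $k_1$ large, these probabilities are summable. The Borel–Cantelli lemma and Fubini's theorem then show that (ii) holds for almost every $\xi$. ■

### 4.3 Proofs of corollaries

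**Proof of Corollary 1.** Averaging $f$ over a ball of radius $r$ gives $\omega(\varepsilon)\le Cr^{\beta_0}+C\varepsilon r^{-D/2}$. Hence $c\varepsilon\le\omega(\varepsilon)\le C\varepsilon^{\kappa_0}$ with $\kappa_0=2\beta_0/(2\beta_0+D)$, and $\kappa\in[\kappa_0,1]$.

Uniformly in $\varepsilon\in[n^{-1/2},1]$, we have $\omega(\varepsilon)=\varepsilon^\kappa n^{o(1)}$. Since $V_{\lambda L}(\tau L)=LV_\lambda(\tau)$, it follows that $r_n(n^{-\tau})=n^{-\chi+o(1)}$, with
$$2\chi=\min_{0\le\lambda\le1}\{\kappa(1-\lambda)+V_\lambda(\tau)\}>0.\tag{15}$$
By (5), the function to be minimized is convex, and its minimum is attained at $\lambda^*=1\wedge(\tau/\tau^*_\kappa)$. If $\tau\le\tau_\kappa^*$, then $2\lambda^*/\pi=\tau\sin(\pi\kappa/2)$, and (1) gives
$$V_{\lambda^*}(\tau)=\kappa\lambda^*-\tau\{1-\cos(\pi\kappa/2)\}.$$
If $\tau\ge\tau^*_\kappa$, the minimum is $V_1(\tau)$. In both cases $\chi=\chi_\kappa(\tau)$. If the limit $\kappa$ does not exist, the same computation gives $r_n(n^{-\tau})\le Cn^{-\chi_{\kappa_0}(\tau)}$. ■

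**Proof of Corollary 2.** The space $C^\beta$ satisfies $(\mathscr B_1)$ and $(\mathscr B_2)$. Let $\beta\le k+1$ and $r\le1$. Let $Q\subset[0,1]^d$ be a cube of side $r/\sqrt d$ containing $x$, and let $N(u)$ be the vector of monomials of degree at most $k$ in $(u-x)/r$. The eigenvalues of $\Gamma=r^{-d}\int_QNN^\top d\mu$ are bounded above and away from zero, uniformly in $x$ and $r$. The weight
$$w^{(r)}(u)=r^{-d}N(x)^\top\Gamma^{-1}N(u)\mathbf 1_Q(u)$$
is bounded by $Cr^{-d}$ and reproduces the value at $x$ of polynomials of degree at most $k$. By Taylor's formula,
$$\Big|\int w^{(r)}f\,d\mu-f(x)\Big|\le Cr^\beta\|f\|,\qquad\|w^{(r)}\|_2\le Cr^{-d/2}.\tag{16}$$
Take $r=\varepsilon^{2/(2\beta+d)}$. Then (16) gives $\omega(\varepsilon)\le C\varepsilon^\kappa$, and the function $cr^\beta\phi((\cdot-x)/r)$ gives $\omega(\varepsilon)\ge c\varepsilon^\kappa$.

Now set $h_j=he^{-j}$, $J=\lfloor(L-\sqrt L)/d-\sqrt L\rfloor$, $w_j=w^{(h_j)}$ and $v_j=L^2h_j^{-d/2}$. Note that $nh_j^d\ge e^{\sqrt L}$ for $j\le J$. Define $\hat w_j$ by replacing $\Gamma$ with its empirical version $\hat\Gamma$ on the first half of the sample, and set $\hat w_j=0$ if $\hat\Gamma$ is singular.

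By Bernstein's inequality, the entries of $\hat\Gamma-\Gamma$ are at most $L(nh_j^d)^{-1/2}=o(1)$ in modulus with probability at least $1-e^{-cL^2}$. In that case,
$$\|\hat w_j\|_2\le v_j,\qquad\|\hat w_j-w_j\|_1\le CL(nh_j^d)^{-1/2}\le v_j/\sqrt n.$$
With $a=2\beta+d$, the number $\rho_j$ is of order $e^{-\beta j}$, and $(\mathscr W)$ follows from (16). Neither $\hat w_j$, $v_j$ nor $J$ involves $\beta$, $M$ or $\mu$. ■

**Proof of Corollary 3.** Condition $(\mathscr B_2)$ is clear, and $(\mathscr B_1)$ is Leibniz's rule. Consider the weights (16) in dimension one, for the Lebesgue measure, at the point $x_i$ and with $r=e^{-j}$, $j\ge0$. Let $\delta^i_j$ be their successive differences, $\delta^i_0$ being the first weight. Then
$$f(x)=\sum_{j\in\mathbb N^d}\int f(u)\prod_i\delta^i_{j_i}(u_i)\,du.$$
Write $|j|=\sum j_i$. Applying (16) in each coordinate in turn bounds the term of index $j$ by $Ce^{-\beta|j|}\|f\|$. The Cauchy–Schwarz inequality bounds it by $Ce^{|j|/2}\|f\|_2$. Summing the smaller of the two bounds gives
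$$\omega(\varepsilon)\le C\varepsilon^{2\beta/(2\beta+1)}\ln^{d-1}(e/\varepsilon).$$
Bumps depending on the first coordinate only give $\omega(\varepsilon)\ge c\varepsilon^{2\beta/(2\beta+1)}$. Using these bumps as the functions $f_n$ of Section 4.2 costs a power of $\ln n$, and produces additive laws. ■

### 4.4 Proof of Proposition 1

Let $t=\tau L$, let $\lambda^*>0$ be the minimizer in (15), and put $\zeta^*=(1-\lambda^*)/(2\beta+d)$. Then
$$\chi_\kappa(\tau)=\beta\zeta^*+V_{\lambda^*}(\tau)/2>\beta\zeta^*.$$
Fix $\zeta$ with $\zeta^*<\zeta<\chi_\kappa(\tau)/\beta$. Note that $d\zeta<1$, since $\chi_\kappa\le\kappa/2$.

Suppose first that $h_n\ge n^{-\zeta}$. Let $r=n^{-\zeta}/4$, and let $x_1$ be at distance $2r$ from $x_0$. Consider the two conditional Pareto laws
$$\ell_i(z,u)=z\{1+cr^\beta\phi((u-x_i)/r)\},\qquad i=0,1,$$
which are in $\mathscr P(M)$ for small $c$. Both bumps lie inside the window and $\mu$ is uniform, so $\check q_n$ has the same distribution under the two laws. On the other hand, $\ell_0(t,x_0)-\ell_1(t,x_0)\ge cr^\beta$. By (14), under one of the laws, the error exceeds $cr^\beta/7$ with probability at least $1/2$. The corresponding exponent is $\beta\zeta<\chi_\kappa(\tau)$.

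Suppose now that $h_n<n^{-\zeta}$. Let $U$ be the window, $L'=(1-d\zeta)L$ and $\lambda=L'\wedge(\pi t/2)$. Lemma 4 applies with $\ell_0(z,u)=z$ and the constant function $f=ce^{(\lambda-L')/2}$, for small $c$. By (1), $fe^{-V_\lambda(t)/2}=ce^{-V_{L'}(t)/2}$. Under some law of $\mathscr P(M)$, the error therefore exceeds $cL^{-6}n^{-V_{1-d\zeta}(\tau)/2}$ with probability $1-o(1)$. Since $1-d\zeta^*=\lambda^*+2\beta\zeta^*$, (5) gives
$$V_{1-d\zeta}(\tau)<V_{1-d\zeta^*}(\tau)\le V_{\lambda^*}(\tau)+2\beta\zeta^*=2\chi_\kappa(\tau).$$
In both cases, the exponent falls short of $\chi_\kappa(\tau)$ by a fixed amount. ■

## Appendix: proof of auxiliary results

We use the following form of the maximum principle [16, Theorem 3.6.9]. Let $W$ be subharmonic and bounded above on a plane domain whose boundary contains a nondegenerate arc. If $\limsup W\le0$ at all boundary points but finitely many, then $W\le0$.

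The next lemma identifies $V_\lambda$ as a Green potential. The use of such potentials for weighted extremal problems, and their discretization in Lemma 3, follow classical lines [17].

**Lemma 5** *Let $\lambda>0$, $b=2\lambda/\pi$, and $\nu(ds)=(\pi s)^{-1}\sqrt{b^2-s^2}\,ds$ on $(0,b)$. For $\Re z>0$, put*
$$g(z,s)=\ln\Big|\frac{z+s}{z-s}\Big|,\qquad V_\lambda(z)=\int g(z,s)\,\nu(ds).$$
*This function is continuous, is harmonic outside $(0,b]$, and agrees with (1) on the positive axis. Moreover, $0\le V_\lambda(z)\le\min\{\lambda,\ \lambda^2\Re(1/z)/4\}$.*

**Proof of Lemma 5.** Continuity holds because $g(z,s)=O(s)$ as $s\to0$, locally uniformly in $z$, and $\nu$ has a bounded density away from $0$. Outside $[-b,b]$, $V_\lambda$ is the real part of the holomorphic function $\Phi(z)=\int\ln\frac{z+s}{z-s}\,\nu(ds)$, which vanishes at infinity. The Stieltjes transform of the semicircle law gives
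$$\Phi'(z)=-\frac1{\pi z}\int_{-b}^b\frac{\sqrt{b^2-s^2}}{z-s}\,ds=\sqrt{1-b^2/z^2}-1 .$$
As $y\downarrow0$, $\Re\Phi'(t+iy)$ tends to $\sqrt{(1-b^2/t^2)_+}-1$, locally uniformly in $t>0$. By (5), the potential and the function (1) have the same derivative on the positive axis. Both vanish at infinity, so they coincide.

For $z=t+iy$, we have $e^{2g(z,s)}=1+4ts/|z-s|^2$, and hence $0\le V_\lambda(z)\le V_\lambda(t)\le\lambda$. Finally, $V_\lambda(z)-\lambda^2\Re(1/z)/4$ is harmonic and bounded above on the half-plane slit along $(0,b]$. It is nonpositive on the slit, since $\lambda-t\le\lambda^2/(4t)$. It tends to zero at infinity and at the nonzero points of the imaginary axis. The maximum principle shows that it is nonpositive. ■

**Proof of Lemma 1.** Let $I=[L/8,L/4]$, $\delta=e^{-L^{1/3}}$, $t\in I$ and $y_\pm=e^{\ell(t,x)\pm\delta}$. For $u\in U_x$, (7) gives $|\ell(t,u)-\ell(t,x)|\le\delta/2$. Since $\ell'\le L^C$,
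$$\bar F(y_+|u)\le e^{-t-\delta L^{-C}},\qquad\bar F(y_-|u)\ge e^{-t+\delta L^{-C}}.$$
By $(\mathscr A_1)$, $\mathbb EK((x-X)/h)\ge n^{-o(1)}$. The bounded variables $\mp K((x-X_i)/h)(\mathbf 1_{Y_i>y_\pm}-e^{-t})$ thus have means at least $n^{-1/4-o(1)}$. By Hoeffding's inequality, both sums are positive for all $t\in\mathcal T\cap I$, with probability at least $1-e^{-L^2}$.

On this event, $y_-\le\hat q_n(e^{-t}|x)\le y_+$, so that $\ell(\cdot,x)$ satisfies (3) and $\|p\|_{H_1}\le L^C$. By (8), $f=p-\ell(\cdot,x)$ satisfies $|f|+|f'|\le A:=L^C$ on $\overline\Delta_2$. It follows that $|f|\le3\delta\le A\delta$ on $I$.

Write $z^*=(z-Lm)/R_2$. The Green function of $\Delta_2$ with real pole $s$ satisfies
$$g_2(z,s)=\ln\Big|\frac{1-z^*s^*}{z^*-s^*}\Big|\ge\frac18(1-|z^*|^2)(1-|s^*|^2).$$
Let $\psi(z)$ be the average of $g_2(z,s)$ over $s\in I$. It is continuous, harmonic outside $I$, and null on $\partial\Delta_2$. As $g_2\le g$, we have $\psi\le C_1$ on $I$ for an absolute constant $C_1$. For $z\in\Delta_3$ and $s\in I$, we have $1-|z^*|\ge m^{-2}$ and $1-|s^*|\ge c/m$, so $\psi\ge cm^{-3}$ on $\Delta_3$.

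The maximum principle, applied to $\ln|f/A|+L^{1/3}\psi/C_1$ on $\Delta_2\setminus I$, gives $|f|\le A\exp(-cL^{1/3}m^{-3})\le\eta$ on $\Delta_3$. ■

**Proof of Lemma 2.** Let $t_1=4L/m$ and $\lambda'=\lambda-t_1$. If $\lambda'\le0$, the claim follows from $V_\lambda\le\lambda$. Otherwise, consider
$$W(z)=\ln|f(t_1+z)/A|+V_{\lambda'}(z)/2$$
on the disc $|z-R_4|<R_4$ slit along $(0,2\lambda'/\pi]$. It is subharmonic and bounded above. On the slit, $V_{\lambda'}(s)=\lambda'-s$, so $W\le0$ by assumption. At the nonzero points of the circle, $\Re(1/z)=1/(2R_4)$, so Lemma 5 gives $W\le L^2/(16R_4)\le L/m$.

Hence $W\le L/m$ on the whole disc. To conclude, note that $V_{\lambda'}(t-t_1)\ge V_\lambda(t)-t_1$ by (5). ■

**Proof of Lemma 3.** Take $B_0=1$. For $\lambda>0$, the measure $\nu$ of Lemma 5 has infinite mass, and we define $b=z_0>z_1>\cdots$ by $\nu((z_k,b))=4k$. Since $4\sum_{k\ge1}z_k\le\int s\,\nu(ds)<\infty$, the Blaschke product
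$$B_\lambda(z)=\prod_{k\ge1}\Big(\frac{z-z_k}{z+z_k}\Big)^2$$
converges on the half-plane and is bounded by $1$. For $t>0$, it is nonnegative and $-\ln B_\lambda(t)=2\sum_kg(t,z_k)$.

If $t\ge b$, then $g(t,\cdot)$ is increasing on $(0,b)$, and $4g(t,z_k)\le\int_{z_k}^{z_{k-1}}g(t,s)\,\nu(ds)$. Summing over $k$ gives the lower bound.

For any $t>0$ and $y>0$, the set $\{s:g(t,s)>y\}$ is the interval $I_y=(t\tanh(y/2),t\coth(y/2))$. It contains at least $\nu(I_y)/4-1$ of the points $z_k$, $k\ge1$. Integrating in $y$,
$$\sum_kg(t,z_k)\ge\frac{V_\lambda(t)}4-\int_0^\infty\min\{1,\nu(I_y)/4\}\,dy.$$
For $y\ge1$, we have $\nu(I_y)\le(2b/\pi)\ln\coth(y/2)\le C\lambda e^{-y}$. The last integral is thus at most $\ln(1+\lambda)+C$. The upper bound follows, since $V_\lambda(t)\ge\lambda-t$. ■

**Proof of Proposition 2.** Let $\theta$ be the vector of parameters. By the chain rule, it suffices to check the following on a half-plane $\{\Re z>M\}$, locally uniformly in $\theta$: the log-quantile is holomorphic in $z$, it and each of its derivatives in $\theta$ grow at most polynomially, and $|\ell'|$ is bounded below by a negative power of $|z|$. This is immediate for the Weibull family, where $\ell$ is an affine function of $\ln z$.

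For the Pareto, Burr, Fréchet and Student families, $\bar F(y)=y^{-a}A(y^{-c})$ for large $y$. Here $a,c>0$ are smooth in $\theta$, the function $A$ is analytic near the origin jointly with $\theta$, and $A(0)>0$. With $v=y^{-c}$, the equation $\bar F(y)=e^{-z}$ reads $vA(v)^{c/a}=e^{-cz/a}$. The inverse function theorem gives
$$\ell=z/a+Q_\theta(e^{-cz/a}),$$
with $Q_\theta$ analytic near the origin and smooth in $\theta$. Each differentiation in $\theta$ brings at most one factor $z$, and $\ell'$ is close to $1/a$ when $\Re z$ is large.

The survival function of the gamma law with shape $k$ is $e^{-T(w)}$, where
$$T(w)=w-(k-1)\ln w+\ln\Gamma(k)-\ln I_k(w),\qquad I_k(w)=\int_0^\infty e^{-s}(1+s/w)^{k-1}ds,$$
and $T'=1/I_k$. As $|w|\to\infty$ with $|\arg w|\le3\pi/4$, we have $I_k(w)\to1$, uniformly for $k$ in a small complex neighbourhood of any positive value. By Rouché's theorem, for $\Re z>M$ with $M$ large, the equation $T(w)=z$ has a unique root $w_k(z)$ in the disc $|w-z|<|z|/2$. This root is holomorphic in $(z,k)$, with $w_k(z)=z+O(\ln|z|)$ and $w_k'(z)\to1$. Its derivatives in $k$ are $O(|z|)$ by Cauchy's inequalities.

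With a scale parameter $\theta_1$ and a location parameter $\theta_2$, the log-quantiles of the gamma, log-gamma and lognormal laws are respectively
$$\ln(\theta_1w_k(z)),\qquad\theta_1w_k(z),\qquad\theta_2+\theta_1\sqrt{2w_{1/2}(z-\ln2)}.$$
That of the normal law is the logarithm of the last expression. All four have the required properties. ■
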